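# The Cost of Near-Optimality for Piecewise Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming finds an optimal decision tree on $n$ samples with $k$ continuous features in time about $n^{2k+1}$. Lookahead methods such as CLARITree are much faster and are near-optimal in experiments. We ask what a worst-case guarantee of near-optimality costs when $k$ is fixed.

Our main lower bounds assume the Strong Exponential Time Hypothesis and hold for all $k\ge6$ and $\delta>0$. First, a smallest two-class tree that fits the data cannot be found in time $O(n^{2k-7-\delta})$, even when it has $O(\log n)$ leaves. This determines the exponent up to an additive constant; the previous lower bound on it was $\Omega(k/\log k)$. Second, with linear leaves, coming within $c/\log n$ of the optimal penalized training $R^2$ is impossible in time $O(n^{2k-9-\delta})$, for a small enough constant $c$. On the same datasets, constant leaves allow this accuracy in time $O(n\log n)$.

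We also prove that a somewhat larger gap is cheap. For any dataset and any polylogarithmic depth budget, our algorithm comes within $(\log n)^{-1/(2k+1)}$ of the optimum for linear leaves in time $n^{1+o(1)}$.

## 1 Introduction

A small tree with linear models in its leaves is both expressive and easy to inspect. Exact solvers for these trees exist (van den Bos et al., 2024), but their cost grows quickly with the number of candidate thresholds. Wang et al. (2026) therefore proposed CLARITree, which scores each split by a greedy completion. They report test $R^2$ within about $0.01$ of an exact solver, and they prove that CLARITree never does worse than its greedy subroutine. They do not bound its distance from the optimum.

Two questions underlie this line of work. Must exact search over continuous features be so expensive, even for small trees? Does settling for near-optimality remove that cost?

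For constant leaves and bounded labels, a familiar argument answers the second question. Rounding the thresholds of a small tree to quantiles reroutes few samples, so the loss changes little. This argument fails for linear leaves, because one rerouted sample of high leverage can ruin the fit of a whole leaf.

*We show that this failure reflects a computational barrier.* Our contributions are the following.

1. Under the Strong Exponential Time Hypothesis (SETH), the exponent of exact tree optimization is $2k\pm O(1)$, even for trees with $O(\log n)$ leaves (Theorem 5.1).
2. Under SETH, linear leaves keep this exponent when we only ask for a training $R^2$ gap of order $1/\log n$ (Theorem 5.2).
3. We give an approximation scheme, ResetTree, for the objective of Wang et al. It assumes nothing about the data and respects the depth budget. For fixed $k$, a fixed gap, and polylogarithmic depth, it runs in time $n\,\mathrm{polylog}\,n$ (Theorem 5.4).

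## 2 Related Work

**Optimal trees with continuous features.** Specialized solvers prune ranges of thresholds by branch and bound (Mazumder et al., 2022; Brița et al., 2025; van der Linden et al., 2026). The closest work to ours is by Kobourov et al. (2023). They find a smallest consistent classification tree in time $O(kn^{2k+1})$. Under the Exponential Time Hypothesis (ETH), they exclude time $f(k)n^{o(k/\log k)}$, using trees of polynomial size. They also give an algorithm that takes time $n^{1+o(1)}$ for fixed $k$ and $o(\log n/\log\log n)$ leaves. The tree size in Theorem 5.1 is thus close to the smallest possible.

**Approximately optimal strategies.** Lookahead with greedy completions has been developed for classification (Babbar et al., 2025), linear leaves (Wang et al., 2026), and Rashomon sets with continuous features (Heile et al., 2026). Dyadic methods have statistical guarantees in fixed dimension, but use more pieces than the partition they compete with (Donoho, 1997; Diakonikolas et al., 2020).

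**Techniques we build on.** Our reductions start from the Subset Sum lower bound of Abboud et al. (2019) and use the standard splitting of numbers into digits (see Abboud et al., 2014). ResetTree searches for the largest affordable threshold, as Ordyniak and Szeider (2021) do. Its geometrically spaced budgets follow Guha et al. (2006). Lemma B.1 adapts the layering arguments of Baker (1994) and of Dvořák and Sereni (2020).

## 3 Preliminaries and Notation

The data are $(x_i,y_i)\in\mathbb R^k\times\mathbb R$ for $i\in[n]$. Every feature may be used in splits and in leaf models. For $I\subseteq[n]$ and $\kappa\ge0$, define

$$
\ell(I)=\min_{\beta_0,\beta}\ \sum_{i\in I}(y_i-\beta_0-x_i^\top\beta)^2+\kappa\|\beta\|^2,
\qquad
w(I)=\sum_{i\in I}(y_i-\bar y)^2,
$$

where $\bar y$ is the mean of all labels. Put $W=w([n])$. For a region $B$, the values $\ell(B)$ and $w(B)$ refer to the samples in $B$. Our algorithm relies on two properties:

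$$
\ell(I)\le\ell(I')\ \text{ for } I\subseteq I',\qquad \ell(I)\le w(I). \tag{1}
$$

As in Wang et al. (2026), we minimize

$$
\mathcal L(T)=\sum_{\text{leaves }C\text{ of }T}\bigl(\ell(C)+\lambda\bigr)
$$

over trees of depth at most $d$, where $\lambda\ge0$. The minimum is $\mathcal L^*$. The **gap** of $T$ is $(\mathcal L(T)-\mathcal L^*)/W$, its shortfall in penalized training $R^2$. Upper bounds on time count arithmetic operations.

**Hardness assumption.** SETH states that for every $\epsilon>0$ there is an $r$ such that $r$-SAT on $v$ variables has no $O(2^{(1-\epsilon)v})$-time algorithm. We use it through the following result.

**Theorem 3.1** (Abboud et al., 2019). *Assume SETH. For every $\epsilon>0$ there is a $\gamma>0$ such that Subset Sum, with $h$ positive integers and target $Z$, has no $O(Z^{1-\epsilon}2^{\gamma h})$-time algorithm.*

**Dyadic boxes.** For splitting purposes, the algorithm replaces feature values by their ranks in $\{0,\dots,M-1\}$, where $M<2n$ is a power of two. Equal values get equal ranks. Thresholds lie in $\{0,\dots,M\}$.

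A *dyadic box* is a product of intervals $[u2^j,(u+1)2^j)$ in this grid. It is *occupied* if it contains a sample. Each sample lies in $\Lambda=(\log_2M+1)^k$ dyadic boxes. The *hull* of a box is the smallest dyadic box containing it.

## 4 Algorithm Details

### 4.1 ResetTree Framework

ResetTree uses two kinds of splits. A *searched* split has a threshold found by binary search. That threshold depends on the earlier splits bounding the current cell, so dependencies accumulate along a path. A *pooled* split takes its threshold from a precomputed pool and depends on no earlier threshold. In exchange, we give up on the linear models of the leaves that touch it.

Fix a target gap $\varepsilon\in(0,1/2]$ and $d\ge1$. If $\lambda\ge W$, a single leaf is optimal. Otherwise, raise $\lambda$ to $\varepsilon W/(4n)$ if it is smaller, and set

$$
L=\Bigl\lceil\frac{32k^2}{\varepsilon}\Bigr\rceil,\qquad H=(L+2)^{2k},\qquad
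\eta=\frac{\varepsilon}{4d\Lambda},\qquad \zeta=\frac{\varepsilon}{16d}.
$$

**Threshold pools.** For each occupied dyadic box $Q$ and feature $f$, build a pool $\mathcal P_f(Q)$ of $O(1/\eta)$ thresholds, including $0$ and $M$. Consecutive thresholds $a<b$ must satisfy

$$
b=a+1\quad\text{or}\quad w\bigl(Q\cap\{a\le x_f<b\}\bigr)\le\eta\, w(Q). \tag{2}
$$

A sweep constructs the pool. From $a$, find the largest $b\ge a$ that meets the weight bound. Add $b$ and, unless $b=M$, add $b+1$ and continue from there.

**States.** A *test* is an inequality $x_f<\tau$ or $x_f\ge\tau$. Its *side* is its feature together with its direction, so there are $2k$ sides. Each test is searched or pooled, and a pooled test also carries a dyadic box.

In a sequence of tests, the *current* tests are the last test on each side. The *inputs* of a searched test are the tests that were current just before it. Pooled tests have no inputs. The **support** of the sequence is the smallest subsequence that contains the current tests and is closed under taking inputs.

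A *state* $(\pi,r)$ consists of a support $\pi$ with at most $H$ tests and a remaining depth $r$. Let $B(\pi)$ be the box defined by its current tests. Let $\pi+\theta$ be the support obtained after appending the test $\theta$. Because supports retain all current tests and inputs, reducing after every step gives the support of the whole path.

**Recursion.** The value $V(\pi,r)$ is the least cost among the following options.

- **Leaf.** The cost is $\lambda+\ell(B(\pi))$ if no current test is pooled, and $\lambda+w(B(\pi))$ otherwise.
- **Searched split.** For a feature $f$ and any threshold $\tau$, the cost is
$$V(\pi+[x_f<\tau],r-1)+V(\pi+[x_f\ge\tau],r-1).$$
- **Pooled split.** Choose an occupied dyadic box $Q$ inside all boxes carried by $\pi$, a feature $f$, and $a\le b$ in $\mathcal P_f(Q)$. The cost is
$$V(\pi+[x_f<a]_Q,r-1)+V(\pi+[x_f\ge b]_Q,r-1)+w\bigl(B(\pi)\cap\{a\le x_f<b\}\bigr).$$
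The output tree makes a single split at $a$. We call the samples in the last term *charged*.

A split is *allowed* if $r\ge1$ and both new supports have at most $H$ tests. This condition does not depend on threshold values.

### 4.2 ResetTree Implementation

Algorithm 1 computes an approximation $\widehat V$ of $V$. Its *budgets* are $\lambda,\lambda(1+\zeta),\lambda(1+\zeta)^2,\dots$, up to the first one that is at least $4W$.

> **Algorithm 1.** ResetTree$(\pi,r)$, memoized on $(\pi,r)$
>
> 1. Record the leaf option.
> 2. Record every allowed pooled split, evaluating its children recursively.
> 3. For each feature $f$ with an allowed searched split, and each budget $g$:
>    - Let $F(\tau)=\widehat V(\pi+[x_f<\tau],r-1)$ and $F(M+1)=\infty$.
>    - Find $\tau$ with $F(\tau)\le g<F(\tau+1)$ by bisection.
>    - Record the searched split at $\tau$, evaluating its children recursively.
> 4. Return the cheapest recorded option and its cost $\widehat V(\pi,r)$.

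The bisection maintains a lower endpoint with $F\le g$ and an upper endpoint with $F>g$. It starts from $F(0)=\lambda$ and does not need $F$ to be monotone. The output tree follows the returned options from $(\emptyset,d)$. Its leaves are then fitted to the samples that reach them.

## 5 Theoretical Analysis

We state the two lower bounds first, followed by the guarantee for ResetTree.

**Complexity of optimal trees.** Our first bound already holds for two classes and constant leaves.

**Theorem 5.1 (Exponent of exact search).** *Consider deciding whether some tree with at most $s$ leaves correctly classifies $n$ given samples with $k$ features and two classes.*

1. *Assume SETH. For all $k\ge6$ and $\delta>0$, there is a $C$ such that this problem has no $O(n^{2k-7-\delta})$-time algorithm, even when $s\le C\log n$.*
2. *Assume ETH. Then it has no $f(k)n^{o(k)}$-time algorithm, for any function $f$.*

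The reduction uses the faces of a cell as registers. Each face stores about $\log n$ bits in the exact position of its threshold. The order of the splits encodes a subset of items, and the registers add up their digits. Each item needs only $O(k)$ splits.

**Complexity of near-optimal trees.** With linear leaves, a single misplaced threshold in this construction costs an entire leaf.

**Theorem 5.2 (Near-optimal linear trees are hard).** *Assume SETH, and fix $k\ge6$, $\kappa\ge0$ and $\delta>0$. There is a $C$ such that neither task below can be performed in time $O(n^{2k-9-\delta})$.*

1. *Given $s\le C\log n$, distinguish datasets on which some tree with $s$ linear leaves has training $R^2=1$ from those on which every such tree has $R^2\le1-1/(72s)$.*
2. *Given $d\le C\log n$ and $\lambda\ge W/(C\log n)$, return a tree with gap at most $1/(C\log n)$.*

*This holds even for integer features of $O(\log n)$ bits, labels in $\{-1,0,1\}$, and $W\ge n/2$.*

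Both theorems are proved in Appendix A.

**Remark 5.3 (Constant leaves are easier).** Suppose the leaves are constant, $|y_i|\le1$, and an optimal tree has at most $s$ leaves. With $O(s/\gamma)$ quantile thresholds per feature, each split can be moved to a quantile across at most $\gamma n/s$ samples. Keeping the old leaf values, the loss rises by at most $4\gamma n$. Dynamic programming over these thresholds takes time $O(kn\log n)+d(s/\gamma)^{O(k)}$.

In the second task of Theorem 5.2, we may take $s\le1+W/\lambda=O(\log n)$. With constant leaves, that task therefore takes time $O(n\log n)$ on the same datasets.

**Accuracy and runtime of ResetTree.** The upper bound is unconditional.

**Theorem 5.4 (Approximation scheme).** *For every dataset with $n\ge4$, and all $\lambda,\kappa\ge0$, $d\ge1$ and $\varepsilon\in(0,1/2]$, ResetTree returns a tree $T$ of depth at most $d$ with*

$$\mathcal L(T)\le\mathcal L^*+\varepsilon W.$$

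*Its runtime is $n\,(d\log n/\varepsilon)^{O(kH)}$, where $H\le(35k^2/\varepsilon)^{2k}$.*

The proof, in Appendix B, marks a random set of splits in an optimal tree as pooled. Every support becomes small, while few leaves touch a marked split.

For fixed $k$ and $\varepsilon=(\log n)^{-1/(2k+1)}$, we have $H\log\log n=o(\log n)$. This gives the following contrast.

**Corollary 5.5.** *Fix $k\ge6$ and $\delta>0$, and consider linear leaves with polylogarithmic depth budgets. Gap $(\log n)^{-1/(2k+1)}$ is attainable in time $n^{1+o(1)}$. Under SETH, there is a $c>0$ for which gap $c/\log n$ is not attainable in time $O(n^{2k-9-\delta})$.*

## 6 Conclusion

Under SETH, dynamic programming over all boxes has essentially the best possible exponent, even for very small trees. For linear leaves, this remains true when a gap of order $1/\log n$ is allowed. At polylogarithmic depth, a larger inverse-polylogarithmic gap can be reached in almost linear time.

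These are worst-case results. The hard instances use high-leverage samples and a fixed ridge parameter, and we make no claim for clipped predictions. ResetTree's dependence on $k$ and $\varepsilon$ makes it impractical as stated. Locating the transition between the two gaps in Corollary 5.5 remains open.

## Impact Statement

This theoretical work clarifies which guarantees can be expected from scalable learners of interpretable models.

---

**Roadmap.** Appendix A reduces Subset Sum to a covering problem, then to a scheduling problem, and then to trees. Appendix B analyzes ResetTree. The two appendices are independent.

## A Detailed Analysis of the Lower Bounds

### A.1 From Subset Sum to Covering

Fix an even $q\ge4$. A *covering instance* consists of integers $a_{t,i}\ge0$ for $t\in[h]$ and $i\in[q]$, a bound $N\ge1$ on every column sum $\sum_ta_{t,i}$, and demands $c_i\in\{0,\dots,N\}$. It is *feasible* if some $I\subseteq[h]$ satisfies

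$$
\sum_{t\in I}a_{t,i}\ge c_i\ \ (i<q),\qquad \sum_{t\notin I}a_{t,q}\ge c_q. \tag{3}
$$

**Lemma A.1.** *From a Subset Sum instance with $h$ numbers and target $Z$, one can construct at most $h^q$ covering instances with $N=qh\lceil(Z+1)^{1/(q-1)}\rceil$. At least one is feasible if and only if some subset sums to $Z$.*

*Proof.* We may assume that all numbers are at most $Z$. Let $a_{t,1},\dots,a_{t,q-1}$ be the digits of the $t$-th number in base $\lceil(Z+1)^{1/(q-1)}\rceil$. Let $a_{t,q}$ be the sum of these digits.

If a subset sums to $Z$, its column sums $c_1,\dots,c_{q-1}$ are determined by $Z$ and the carries. Each carry is less than $h$. Enumerate these vectors, set $c_q=\sum_ta_{t,q}-\sum_{i<q}c_i$, and discard any vector with a negative entry.

The left and right sides of (3) have the same total. Hence (3) holds exactly when $I$ has the prescribed column sums. ∎

### A.2 From Covering to Schedules

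We create $q+2$ *tracks*, each an ordered list of *steps*. A step has the color of its track.

| Track | Color | Steps |
|---|---|---|
| $R_i$, for $i\in[q]$ | 0 | $R_{1,i},\dots,R_{h,i}$ |
| $A$ | 0 | $A_1,\dots,A_h$ |
| $S$ | 1 | all $S_{t,i}$ in lexicographic order, then $S_*$, then $S_\circ$ |

Track $R_i$ holds a running sum, track $A$ makes the choices, and track $S$ is scratch space. There are $s-1$ steps, where $s=2hq+h+3$.

A *schedule* orders all steps consistently with the tracks and gives each step $e$ a value $v(e)\in\{0,\dots,N\}$. A *position* is a pair $[e,u]$ with $-1\le u<N$. It is *cleared* by $e$ if $v(e)>u$, and by every later step on the track of $e$.

A *clause* has the form $[e,u]\Rightarrow\mathcal Q$. Here $e$ is its *head*, and $\mathcal Q$ consists of one or two positions on tracks of the opposite color. A schedule *violates* the clause if $v(e)>u$ and no step before $e$ clears a position in $\mathcal Q$. It *absorbs* the clause if the first step to clear a position in $\mathcal Q\cup\{[e,u]\}$ exists and has the color opposite to $e$.

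For $0\le u<N$, write

$$
p_{t,i}=\begin{cases}[A_t,-1]&i<q,\\ [A_t,0]&i=q,\end{cases}
\qquad
r_{t,i,u}=\begin{cases}[R_{t-1,i},u]&t>1,\\ [R_{1,i},-1]&t=1.\end{cases}
$$

We use five families of clauses.

- **Order.** The clause $[e,-1]\Rightarrow\{[e',-1]\}$ forces $e$ to come after $e'$. We force $R_{t,i}$ after $S_{t,i}$, the successor of $S_{t,i}$ after $R_{t,i}$, and $A_{t+1}$ after $S_{t,q}$.
- **Choice.** $[A_t,0]\Rightarrow\{[S_{t,q-1},-1]\}$.
- **Add.** $[S_{t,i},u]\Rightarrow\{r_{t,i,u},\,p_{t,i}\}$. If $u+a_{t,i}<N$, also $[S_{t,i},u+a_{t,i}]\Rightarrow\{r_{t,i,u}\}$.
- **Copy.** $[R_{t,i},u]\Rightarrow\{[S_{t,i},u]\}$.
- **Demand.** $[S_*,-1]\Rightarrow\{[R_{h,i},c_i-1]\}$.

There are between $N$ and $3N(s-1)$ clauses. None has head $S_\circ$.

**Lemma A.2.** *If the covering instance is feasible, some schedule absorbs every clause. If it is infeasible, every schedule violates a clause.*

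*Proof.* Suppose that a schedule violates no clause. The Order clauses force the sequence

$$S_{1,1},\,R_{1,1},\,S_{1,2},\,R_{1,2},\,\dots,\,S_{h,q},\,R_{h,q},\,S_*. \tag{4}$$

Put $v(R_{0,i})=0$. By (4), the position $r_{t,i,u}$ is cleared before $S_{t,i}$ exactly when $v(R_{t-1,i})>u$. Apply Add with $u=v(R_{t-1,i})$ and Copy with $u=v(S_{t,i})$. This gives

$$
v(R_{t,i})\le v(S_{t,i})\le v(R_{t-1,i})+a_{t,i}\,\mathbf 1\{p_{t,i}\text{ is cleared before }S_{t,i}\}.
$$

Whenever a clause is missing because its index reaches $N$, the corresponding inequality is automatic.

Let $I=\{t:v(A_t)=0\}$. If $t\notin I$, then Choice places $A_t$ after $S_{t,q-1}$, so the indicator is zero for all $i<q$. If $t\in I$, then $A_t$ does not clear $p_{t,q}$ and $A_{t+1}$ comes after $S_{t,q}$, so the indicator is zero for $i=q$. Demand gives $v(R_{h,i})\ge c_i$. Summing over $t$ yields (3).

Conversely, let $I$ satisfy (3). Use the order (4), followed by $S_\circ$. For $t\in I$, insert $A_t$ just before $S_{t,1}$ with value $0$. For $t\notin I$, insert it just before $S_{t,q}$ with value $1$. Give $S_{t,i}$ and $R_{t,i}$ the $i$-th sum in (3), restricted to items $1,\dots,t$. Give $S_*$ and $S_\circ$ value $0$.

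A running sum grows only by $a_{t,i}$, and only when $p_{t,i}$ has been cleared, so Add holds. The other four families hold directly. Thus no clause is violated, and a head is never the first step to clear a position of its clause.

It remains to check that some position in $\mathcal Q$ is cleared, before the head's successor if there is one. The following steps do so.

| Clause | Order | Choice | Add | Copy | Demand |
|---|---|---|---|---|---|
| Step | $e'$ | $S_{t,q-1}$ | $R_{t,i}$ | successor of $S_{t,i}$ | $R_{h,i}$ |

Hence every clause is absorbed. ∎

### A.3 From Schedules to Trees

Work in $\mathbb R^{2+q/2}$ and give each track its own half-axis. Tracks $S$ and $A$ each use a separate coordinate. The tracks $R_i$ share the other coordinates in opposite pairs.

Let $G=N+1$. The *level* of a step is $1$ for the last step of its track, $2$ for the one before, and so on. For a step $e$ of level $j$, mark these points on its half-axis:

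- its *station*, at distance $(3j-1)G$ from the origin, which also represents $[e,-1]$;
- its two *flanks*, at distances $3jG$ and $(3j-2)G$;
- the position $[e,u]$, at distance $(3j-2)G-1-u$, for $0\le u<N$.

The positions of a clause lie on different coordinate axes. Their vector sum is the *site* of the clause.

The stations and the origin are the $s$ *locations*. They form a graph in which each track is a path ending at the origin. The locations in any box form a connected subgraph, because a box that meets two different half-axes contains the origin. A *station tree* is a tree with exactly one location in each leaf.

**Lemma A.3.** *If the covering instance is feasible, there is a station tree in which*

- *each station shares its leaf with both its flanks, and*
- *each site lies in the leaf of a step whose color is opposite to the site's head.*

*If it is infeasible, every station tree puts some site in the leaf of its head.*

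*Proof.* Suppose the instance is feasible, and take a schedule that absorbs every clause. Process its steps in order. For a step $e$ of level $j$, split off the part of the remaining cell that lies at distance at least $(3j-2)G-v(e)$ along the half-axis of $e$.

This leaf contains the station and flanks of $e$, and no other location. A site is split off by the first step that clears one of its positions. This proves the first claim.

Now take any station tree, and call the path to the origin's leaf its *spine*. Each split on the spine cuts off the next one or more stations of a single track. In the subtree that is cut off, all splits use that track's coordinate, since its stations agree in every other coordinate.

Order the steps as they are cut off, breaking ties by track order. Let $v(e)$ be the number of positions $[e,u]$ with $u\ge0$ in the leaf of $e$. These positions form an initial segment. This defines a schedule, which violates some clause $[e,u]\Rightarrow\mathcal Q$ if the instance is infeasible.

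The point $[e,u]$ lies in the leaf of $e$. The site differs from it only in the coordinates used by $\mathcal Q$. Hence only a spine split, made before $e$ is cut off, could separate them.

Suppose that such a split exists. It cuts off stations of another track, the last being some $e'$ that precedes $e$. Its threshold separates a position $[e'',u'']\in\mathcal Q$ from the origin, so $e''$ is $e'$ or an earlier step of that track.

- If $e''$ is earlier, then $e'$ clears the position.
- If $e''=e'$, the position lies between the station of $e'$ and the threshold. It is therefore in the leaf of $e'$, and again $e'$ clears it.

Both cases contradict the violation. So the site lies in the leaf of $e$. ∎

### A.4 Two Classes and Constant Leaves

Add one feature $z$, so that $k=3+q/2$. Give the origin level $0$ and color $0$. Place the following samples.

- At each location of level $j$, use label $j\bmod2$ at $z=1$, the other label at $z=-1$, and the location's color at $z=0$.
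- At each site, place a sample with $z=0$, labeled with the color opposite to its head.

**Lemma A.4.** *A tree with at most $2s$ leaves classifies these samples correctly if and only if the covering instance is feasible.*

*Proof.* If the instance is feasible, take the station tree from Lemma A.3. In each leaf, the samples with $z=0$ share one label. One further split on $z$ therefore makes the leaf pure.

Conversely, take a correct tree with at most $2s$ leaves. Call the $2s$ samples with $z=\pm1$ *markers*. A box containing two markers contains either both markers of one location, or markers with equal $z$ at adjacent locations. In both cases it is impure. Hence every leaf contains exactly one marker.

Consider the first split on $z$ along any path, and let $B\times\mathbb R$ be its cell. This split separates $z=1$ from $z=-1$. Suppose that $z=0$ goes with $z=\omega$. For a location $P\in B$, the leaf of $(P,0)$ contains a marker with $z=\omega$, and so it contains $(P,\omega)$. The color of $P$ therefore equals the label of $(P,\omega)$.

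These labels alternate between adjacent locations. The only adjacent locations of different colors are the station of $S_\circ$ and the origin. By connectivity, $B$ contains either one location or exactly that pair.

Truncate the tree at its first splits on $z$, and separate that pair if necessary. The result is a station tree. For any head $e$, its cell in the original tree has two markers and hence two leaves. All samples in that cell with $z=0$ thus have the color of $e$. No site lies in the cell of its head, and Lemma A.3 gives feasibility. ∎

### A.5 Linear Leaves

Instead add two features $z=(z_0,z_1)$, so that $k=4+q/2$. Let $\mu=N+1+\lceil96k\kappa s\rceil$. Place the following samples.

- For each step of level $j$ and color $c$, and each $z\in\{\pm1\}^2$, place $\mu$ samples at its station and at each flank, with label $(-1)^jz_c$.
- At the origin, for each $z\in\{\pm1\}^2$, place $\mu$ samples with label $0$.
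- At each site whose head has color $c$, place two samples with $z_c=\pm\mu$, $z_{1-c}=0$ and label $0$.

Then $\bar y=0$, $W=12\mu(s-1)$, and $n\le24\mu(s-1)$.

**Lemma A.5.** *If the covering instance is feasible, some tree with $s$ leaves fits the data exactly, using slope vectors of norm at most $1$. If it is infeasible, then*

1. *every tree with $s-r$ leaves has squared error at least $r\mu/(12k)$;*
2. *every tree with at most $s$ leaves has squared error at least $\mu/6$.*

*Proof.* If the instance is feasible, use the station tree from Lemma A.3. Predict $0$ in the origin's leaf, and $(-1)^jz_c$ in the leaf of a step of level $j$ and color $c$. Every site in the latter leaf has $z_c=0$, so the fit is exact.

**First bound.** Fix a *slice* $z\in\{\pm1\}^2$. Suppose that, in this slice, a station shares its leaf with another location. By connectivity, it shares the leaf with an adjacent location. The leaf then contains three equally spaced collinear points: the station, one of its flanks, and the next flank or the origin.

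Their labels have the form $a,a,b$ with $|a-b|\ge1$. The residuals of any affine function satisfy $\rho_1-2\rho_2+\rho_3=b-a$. By Cauchy–Schwarz, this triple contributes squared error at least $\mu/6$.

With $s-r$ leaves, at least $r$ stations give such a triple. Each point belongs to at most $2k$ of these triples. This proves the first bound.

**Second bound.** Suppose that a tree has at most $s$ leaves and error below $\mu/6$. Then no such triple exists, so every leaf contains exactly one location from each slice. A split on $z_0$ or $z_1$ would deprive one child of an entire slice. There are therefore no such splits, and the tree is a station tree.

By Lemma A.3, some site shares a leaf with its head. Let $c$ be the head's color and $\beta$ the coefficient of $z_c$ in this leaf. Pair the samples that differ only in the sign of $z_c$. The station contributes error at least $4\mu(1-|\beta|)^2$. The site contributes at least $2\mu^2\beta^2\ge4\mu\beta^2$. The sum is at least $2\mu$, a contradiction. ∎

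### A.6 Proofs of Theorems 5.1 and 5.2

We first check that each task decides feasibility. For Theorem 5.1 this is Lemma A.4. For the first task of Theorem 5.2 it is Lemma A.5, since $(\mu/6)/W>1/(72s)$.

For the second task, set $d=s$ and $\lambda=\mu/(24k)$. A feasible instance has

$$\mathcal L^*\le\lambda s+\kappa s\le\lambda\bigl(s+\tfrac14\bigr).$$

In an infeasible instance, every tree costs at least $\lambda(s+1)$. Indeed:

- with more than $s$ leaves, the penalty alone is that large;
- with $s$ leaves, the error is at least $\mu/6\ge\lambda$;
- with $s-r$ leaves and $r\ge1$, the error is at least $2r\lambda$.

A tree with gap at most $1/(576ks)\le\lambda/(2W)$ therefore decides feasibility.

Put $D=q-1$. Then $D=2k-7$ for two classes and $D=2k-9$ for linear leaves. For fixed $k$ and $\kappa$, Lemma A.1 yields at most $h^q$ datasets. Each can be built in time near-linear in its size, and each satisfies

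$$s=O(h),\qquad Z^{1/D}\le n\le h^{O(1)}Z^{1/D}.$$

**Under SETH.** We may assume $\delta<1$. Take $\gamma$ from Theorem 3.1 with $\epsilon=\delta/(2D)$. If $h>(2/\gamma)\log_2Z$, the usual $O(hZ)$ algorithm solves Subset Sum in time $O(2^{\gamma h})$.

Otherwise $h=O(\log Z)$ and $s=O(\log n)$. The datasets then meet the stated restrictions for a suitable constant $C$. An $O(n^{D-\delta})$-time algorithm would handle all of them in time

$$Z^{1-\delta/D}(\log Z)^{O(1)}=O(Z^{1-\epsilon}).$$

Together, the two cases contradict Theorem 3.1.

**Under ETH.** Sparsification (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT give a constant $\gamma_0>0$ such that Subset Sum with $Z=2^{O(h)}$ has no $O(2^{\gamma_0h})$-time algorithm. An $f(k)n^{o(k)}$-time algorithm, used with a large enough constant $k$, would contradict this. ∎

## B Detailed Analysis of ResetTree

### B.1 Keeping Supports Small

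**Lemma B.1.** *Every tree has a random set of internal nodes with two properties.*

1. *Each node belongs to the set with probability at most $4k/L$.*
2. *If tests at these nodes are pooled and all other tests are searched, every path from the root has support of size at most $H$.*

*Proof.* Read a path as a word whose letters are the sides of its tests. Choose independent uniform offsets $o_1,\dots,o_{2k}$ modulo $L$.

We define a marking procedure of order $m$ for words with at most $m$ distinct letters. Scan from the left, ending a *block* as soon as it contains $m$ distinct letters. The final block may be incomplete. The *body* of a complete block omits its last letter. The body of an incomplete block is the whole block.

Mark all letters in blocks whose index is $o_m$ modulo $L$. Then apply the procedure of order $m-1$ to every body. At order $0$ the word is empty.

Apply the procedure of order $2k$ to each path. Whether a letter is marked depends only on the prefix ending there, so this marks the edges of the tree consistently. Each edge is marked with probability at most $2k/L$. Select a node if either outgoing edge is marked. This gives the first property.

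Making more tests pooled only shrinks a support. For the second property, we may therefore treat just the marked letters as pooled. Let $b_m$ be the largest support size under the procedure of order $m$, with $b_0=0$.

A complete marked block contains every letter of the word, and its tests have no inputs. Hence the support contains nothing before the last such block. It meets at most $L+1$ blocks, whether or not such a block exists.

A dependency that enters a body from the right reaches the last occurrence of some letter in that body. The part of the support inside the body is thus contained in the body's own support. Therefore

$$b_m\le(L+1)(b_{m-1}+1),$$

which gives $b_{2k}+1\le(L+2)^{2k}$. ∎

### B.2 Accuracy Analysis

An optimal tree can be taken to have no empty leaves, and so at most $n$ leaves. Raising $\lambda$ as in Section 4.1 thus increases the optimum by at most $\varepsilon W/4$. In the next three lemmas, $\mathcal L$ and $\mathcal L^*$ use the raised value.

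**Lemma B.2.** *The output tree satisfies $\mathcal L(T)\le\widehat V(\emptyset,d)$.*

*Proof.* By induction along a path, a sample that reaches a node with support $\pi$ either lies in $B(\pi)$ or was charged at an ancestor.

If a leaf has no pooled current test, every sample reaching it lies in $B(\pi)$. By (1), its loss is at most $\ell(B(\pi))$. The loss of any other leaf is at most $w(B(\pi))$ plus the weight of the charged samples reaching it. Each sample reaches one leaf, so the charges cover these extra terms. ∎

**Lemma B.3.** *We have $V(\emptyset,d)\le\mathcal L^*+\varepsilon W/2$.*

*Proof.* Take an optimal tree without empty leaves. Along each path, tests on the same side become tighter. The cell $C_v$ of a node $v$ is therefore defined by its current tests. Let $Q_v$ be its hull. These hulls are occupied and are nested along paths.

Select nodes by Lemma B.1. Call a leaf *spoiled* if one of its current tests comes from a selected node. This has probability at most $8k^2/L\le\varepsilon/4$. Fix a selection for which the spoiled leaves have total weight at most $\varepsilon W/4$.

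Treat each unselected split as searched, with its original threshold. For a selected node $v$ that splits feature $f$ at $\tau$, use a pooled split with box $Q_v$. Take the closest thresholds $a\le\tau\le b$ in $\mathcal P_f(Q_v)$, with $a=b$ if $\tau$ is in the pool. All these splits are allowed.

Each new test is at least as tight as the original, so $B(\pi)\subseteq C_v$ at every node. The leaf options thus cost at most $\mathcal L^*+\varepsilon W/4$ in total. By (2), the charge at $v$ is at most $\eta\,w(Q_v)$.

To sum the charges, note that an interval with hull $[u2^j,(u+1)2^j)$ contains the point $u2^j+\lfloor2^{j-1}\rfloor$. Two boxes with the same hull therefore intersect. Cells at the same depth are disjoint, so their hulls are distinct. The total charge is at most

$$\eta\,d\sum_{Q\text{ dyadic}}w(Q)=\eta\,d\,\Lambda W=\varepsilon W/4. \qquad∎$$

**Lemma B.4.** *Every state with $r\le d$ satisfies $\widehat V(\pi,r)\le(1+\zeta)^rV(\pi,r)$.*

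*Proof.* Tightening a threshold in $\pi$ leaves the available options unchanged and shrinks $B(\pi)$. By (1) and induction on $r$, it cannot increase $V(\pi,r)$.

We prove the lemma by induction on $r$. Leaf and pooled options are enumerated in full, so only a searched optimum needs an argument. Let its threshold be $\tau^*$. Write $V_<(\tau)$ and $V_\ge(\tau)$ for the exact values of its two children at threshold $\tau$. The first is nondecreasing in $\tau$ and the second is nonincreasing.

Put $\alpha=(1+\zeta)^{r-1}\le2$. Since $\lambda\le V_<(\tau^*)\le2W$, some budget $g$ satisfies

$$\alpha V_<(\tau^*)\le g\le(1+\zeta)\alpha V_<(\tau^*).$$

By induction, $F(\tau)\le g$ for every $\tau\le\tau^*$. The bisection must therefore return some $\tau\ge\tau^*$. The recorded option costs at most

$$g+\alpha V_\ge(\tau)\le(1+\zeta)\alpha\bigl(V_<(\tau^*)+V_\ge(\tau^*)\bigr). \qquad∎$$

Finally, $(1+\zeta)^d\le1+\varepsilon/8$ and $V(\emptyset,d)\le2W$, so Lemma B.4 loses at most $\varepsilon W/4$. Adding the losses from Lemma B.3 and from raising $\lambda$ gives $\varepsilon W$. With Lemma B.2, this proves the accuracy claim of Theorem 5.4.

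### B.3 Complexity Analysis

We count visited states by giving each test a short description.

- A pooled test is described by its box, its side, and an index in its pool.
- A searched test is described by its side, the remaining depth at its creation, its budget, and the bisection step that produced it. The final answer of a bisection counts as one more step.

These descriptions determine all thresholds in a support, from left to right. Indeed, a support retains the inputs of each searched test and their closure. It therefore determines the state in which that test was created, and the bisection is deterministic.

There are $O((d/\varepsilon)\log(n/\varepsilon))$ budgets, $O(\log n)$ steps per bisection, and $O(1/\eta)$ thresholds per pool. The boxes carried by a support are nested and occupied. The smallest has at most $n\Lambda$ possibilities. Given the smallest, each other box has at most $\Lambda$.

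The number of visited states is therefore at most $nP^{H+O(1)}$, where $P=(d\log n/\varepsilon)^{O(k)}$. The same bound holds for pairs of a state and a recorded option, since the box of a pooled option only extends the nested sequence.

In preprocessing, we store for each occupied dyadic box its pools, its occupied dyadic sub-boxes, and the Gram matrix of the vectors $(1,x_i,y_i)$. This takes time $nP^{O(1)}$. Any box is a disjoint union of $O(\log n)^k$ dyadic boxes, so its values $w$ and $\ell$ can be computed in time $P^{O(1)}$.

The total runtime is $n\,(d\log n/\varepsilon)^{O(kH)}$, which completes the proof of Theorem 5.4. ∎
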